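\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Wcal}{\mathcal{W}}
\newcommand{\dTV}{d_{\textup{TV}}}
\newcommand{\drm}{\mathrm{d}}

\title{The Price of a Constraint:\\ Lower Bounds for Mirrored and Proximal Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
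Mirrored Langevin Dynamics was introduced to make \emph{constrained} sampling as cheap as unconstrained sampling. We show that no algorithm that uses its mirror map as a black box can achieve this. Well-conditioned unconstrained targets in $\RR^d$ are known to need only $d^{o(1)}$ gradient queries. We prove that a standard Gaussian restricted to a well-rounded polytope needs $\Omega(\sqrt d)$ queries, even if each query minimizes an arbitrary convex function over the polytope and reveals both the constraints and a self-concordant mirror map near the minimizer. More precisely, after $T\lesssim\sqrt d$ queries the relative entropy is still $\Omega(d/T^2)$. The bound covers projected, proximal, mirror and interior-point samplers. It persists from a warm start, where we match it up to logarithmic factors in the same oracle model. The construction also shows that smooth potentials with condition number $\kappa\le d$ require $\Omega(\sqrt\kappa)$ exact proximal steps.
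\end{abstract}

\section{Introduction}

In convex optimization, a constraint that comes with a projection or a mirror map costs nothing: projected gradient descent converges at the unconstrained rate. It is natural to hope for the same when the task is to sample from
\begin{equation}\label{eq:target}
\drm\mu\ \propto\ e^{-V(\x)}\,\mathbf 1_{\Xcal}(\x)\,\drm\x ,
\end{equation}
where $V$ is strongly convex and $\Xcal\subset\RR^d$ is a convex body. The first guarantees for projection-based samplers \cite{brosse,bubeck} were far worse than the unconstrained ones. Hsieh, Kavis, Rolland and Cevher \cite{mld} proposed to close the gap with the \textbf{Mirrored Langevin Dynamics} (MLD), and showed that some mirror map recovers the unconstrained rates. However, their map solves an optimal transport problem for the target itself. It remained open whether an algorithm can reach the unconstrained complexity with a projection or a mirror map that it is simply handed.

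The question has recently become sharper, because well-conditioned unconstrained targets can be sampled with $d^{o(1)}$ gradient queries \cite{openai}. To our knowledge, no polynomial lower bound was known once projections or proximal steps are allowed. Such oracles are hard to fool: a single call solves a whole convex program, and its answer can depend on $d$ active constraints.

We answer the question in the negative; \textit{cf.}\ Table~\ref{tab:rates}.
\begin{itemize}
\item For $V=\frac12\|\x\|^2$, sampling from \eqref{eq:target} requires $\Omega(\sqrt d)$ queries to a \textbf{mirror oracle} (\textbf{Theorem~\ref{thm:main}}). This oracle includes projections, proximal steps, and all derivatives of a self-concordant barrier and its conjugate. One query to it solves the corresponding optimization problem.
\item For unconstrained smooth potentials with condition number $\kappa\le d$, sampling requires $\Omega(\sqrt\kappa)$ exact proximal steps (\textbf{Theorem~\ref{thm:smooth}}).
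\item From a warm start, $\tilde O(\sqrt d)$ mirror queries suffice for every polytope in the class used for the lower bound (\textbf{Theorem~\ref{thm:upper}}). The exponent $\frac12$ is therefore exact in that model.
\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{|l||c|c|c|l|}\hline
Access & $D(\cdot\|\cdot)$ & $\Wcal_2$ & $\dTV$ & Source\\\hline\hline
Gradients, no constraint & -- & -- & $d^{o(1)}$ & \cite{openai}\\\hline
Projections & -- & -- & $\tilde O(d^5)$ & MYULA \cite{brosse}\\\hline
Target-dependent mirror map & $\tilde O(d/\epsilon)$ & $\tilde O(d/\epsilon^2)$ & $\tilde O(d)$ & MLD \cite{mld}\\\hline\hline
Mirror oracle & $\Omega(\sqrt{d/\epsilon})$ & $\Omega(\sqrt d/\epsilon)$ & $\Omega(\sqrt d)$ & Theorem~\ref{thm:main}\\\hline
Mirror oracle, warm start & -- & -- & $\tilde\Theta(\sqrt d)$ & Theorems~\ref{thm:main}, \ref{thm:upper}\\\hline
\end{tabular}
\caption{Number of queries at constant condition number. Total variation accuracy is a fixed constant, and the lower bounds in $D$ and $\Wcal_2$ are for $\epsilon\ge1$. The last row concerns polytopes with $d^{O(\log d)}$ inequalities and an oracle of resolution $d^{-1/2}$.}\label{tab:rates}
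\end{table}

The proof has two ingredients. First, we tilt each lower facet of a box by $\pm d^{-1/2}$, so that the law of one coordinate depends on the sum of the signs. Second, we intersect the box with a \emph{mask}, a known convex set that removes almost no probability but keeps every feasible point away from all but $O(\sqrt d)$ of the tilted facets. A convex program has a local certificate of optimality, so each answer exposes only $O(\sqrt d)$ of the signs.

Section~\ref{sec:prelim} defines the oracle. Section~\ref{sec:lower} gives the construction and the main theorem. Section~\ref{sec:smooth} treats smooth potentials, and Section~\ref{sec:upper} gives the matching algorithm.

\subsection{Related Work}
\noindent\textbf{Samplers for Constrained Distributions:} Projections and proximal maps are used in \cite{brosse,bubeck,salim}, mirror maps in \cite{mld,zhang,ahn,mamla}, and general self-concordant barriers in \cite{narayanan}. Composite samplers such as \cite{liuchewi} instead assume an oracle that \emph{samples} a Gaussian restricted to $\Xcal$. Our result bounds from below the cost of implementing that oracle by projections. Methods for explicitly given polytopes, such as \cite{gu}, read all the inequalities and lie outside our model.

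\noindent\textbf{Lower Bounds for Sampling:} With gradient queries, Gaussians require $\tilde\Omega(\min\{\sqrt\kappa\log d,d\})$ queries \cite{chewi}, and general potentials require superpolylogarithmically many at constant $\kappa$ \cite{zhou}. The Gaussian instances are easy for a proximal oracle, since an inverse square root is well approximated by polylogarithmically many resolvents \cite{hale}. Other lower bounds rely on noisy gradients \cite{chatterji} or, for volume computation, on membership queries \cite{rademacher}.

\noindent\textbf{Borrowed Tools:} Local oracles go back to Nemirovsky and Yudin \cite{nemirovsky}. The variance identity in \textbf{Lemma~\ref{lem:subcube}} is the argument behind the O'Donnell--Servedio inequality \cite{odonnell}. Our upper bound combines Lu's entropy estimate \cite{lu} with the neighbor lists of molecular dynamics \cite{verlet}. Kinetic dynamics are simulated from membership queries in \cite{lpst}.

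\section{Preliminaries}\label{sec:prelim}
\subsection{Notation}
The norm $\|\cdot\|$ is Euclidean, $B(\x,\rho)$ is a closed ball, and $h^\star$ is the Fenchel dual of $h$. We write $D(\cdot\|\cdot)$, $\Wcal_2$ and $\dTV$ for relative entropy, 2-Wasserstein distance and total variation, and identify a random variable with its law inside them. A law $\mu_0$ is \emph{$M$-warm} if $\mu_0\le M\mu$. The letters $c,C$ denote positive universal constants.

A convex function $h$ on the interior of $\Xcal$ is a \emph{$\vartheta$-self-concordant barrier} if it tends to $+\infty$ at the boundary and its directional derivatives satisfy
\[
|\nabla^3h[\vv,\vv,\vv]|\le2\big(\nabla^2h[\vv,\vv]\big)^{3/2},\qquad \langle\nabla h,\vv\rangle^2\le\vartheta\,\nabla^2h[\vv,\vv].
\]
We set $h=+\infty$ elsewhere. Every convex body in $\RR^d$ has a smooth barrier with $\vartheta=O(d)$ \cite[Theorem~2.5.1]{nn}.

\subsection{Mirror Oracles}
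Let $Q=[-1,3]^d$. An \emph{instance} consists of a list of $m$ affine inequalities defining $\Xcal$, together with a mirror map $h$.

\begin{assumption}\label{ass:instance}
The polytope $\Xcal$ lies in $Q$ and contains a ball of radius $1$. The function $h$ is a smooth, $1$-strongly convex, $C_0d$-self-concordant barrier for $\Xcal$, where $C_0$ is the universal constant of \textbf{Lemma~\ref{lem:barrier}}.
\end{assumption}

\begin{definition}[Mirror oracle of resolution $\rho>0$]\label{def:oracle}
A query is a continuous convex function $\psi:Q\to\RR$ and a number $\tau\ge0$. The oracle returns:
\begin{enumerate}
\item the minimizer $\x$ of $\psi+\tau h$ over $\Xcal$ (for $\tau=0$, the minimizer of $\psi$ with least norm);
\item every inequality in the list whose hyperplane meets $B(\x,\rho)$;
\item the restriction of $h$ to $B(\x,\rho)$.
\end{enumerate}
\end{definition}

Algorithms are randomized and adaptive, and may compute without restriction between queries. Except in Section~\ref{sec:smooth}, they know $V$. We write $\x^T$ for the output of an algorithm that makes at most $T$ queries.

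\begin{example}[Standard samplers]
Taking $\psi=\|\cdot-\y\|^2$ and $\tau=0$ gives the projection of $\y$. Other choices of $\psi$ give proximal steps, Bregman projections and linear minimization. Taking $\psi=-\langle\y,\cdot\rangle$ and $\tau=1$ gives $\x=\nabla h^\star(\y)$ and all derivatives of $h$ at $\x$. One query therefore implements the MLD iteration
\[
\y^{+}=\y-\eta\,\nabla^2h(\x)^{-1}\big(\nabla V(\x)+\nabla\log\det\nabla^2h(\x)\big)+\sqrt{2\eta}\,\boldsymbol\xi ,
\]
where $\eta$ is the step-size and $\boldsymbol\xi$ is standard Gaussian. A step of any of the algorithms in \cite{brosse,bubeck,salim,zhang,mamla,narayanan} takes $O(1)$ queries. \hfill$\square$
\end{example}

\section{A Lower Bound for Constrained Sampling}\label{sec:lower}
\subsection{Motivation and Construction}\label{sec:construction}
Let $V=\frac\lambda2\|\x\|^2$ with $\lambda\in\{0,1\}$. Let $n$ be an integer larger than a universal constant $n_0$, and put $\delta=n^{-1/2}$. We first build one \emph{block}, with coordinates $(s,\uu)\in\RR\times\RR^n$. For signs $b\in\{\pm1\}^n$, define
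\begin{equation}\label{eq:box}
P_b=\big\{|s|\le1,\ \ -\delta b_is\le u_i\le3\ \text{ for all }i\big\},\qquad \beta=\frac1{\sqrt n}\sum_{i=1}^nb_i .
\end{equation}
The mass of the slice at height $s$ is roughly $\prod_i(1+c\,\delta b_is)$, so the law of $s$ is tilted by about $e^{c\beta s}$. For random signs $\beta$ has order one, and a sampler must learn something about it.

The box alone is easy, because one projection onto a corner exposes all the signs. Corners carry almost no mass, however, so we can cut them off. Let
\[
k=\lceil\log_2n\rceil,\qquad q=\lfloor k\sqrt n/210\rfloor ,
\]
and split $\{1,\dots,n\}$ into $\lceil n/q\rceil$ groups of size at most $q$. The \textbf{mask} and the masked block are
\begin{equation}\label{eq:mask}
\boxed{\ \Mcal=\Big\{\uu:\ \sum_{i\in I}u_i\ge4\delta k\ \text{ for every $k$-subset $I$ of a group}\Big\},\qquad K_b=P_b\cap(\RR\times\Mcal).\ }
\end{equation}
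The mask does not depend on $b$. The body $K_b$ contains the unit ball centered at $(0,2,\dots,2)$, since all $u_i\ge1$ on that ball. We call the index $i$ \emph{visible} at $(s,\uu)$ if $u_i<4\delta$.

\begin{lemma}[The mask hides facets and removes little mass]\label{lem:mask}
\leavevmode
\begin{enumerate}
\item At every point of $K_b$, at most $500\sqrt n$ indices are visible.
\item If $u_1,\dots,u_n\ge-\delta$ are independent and $\EE e^{-(u_i+\delta)/(5\delta)}\le7\delta$ for all $i$, then $\PP(\uu\notin\Mcal)\le1/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
A group contains fewer than $k$ visible indices, or else they would violate \eqref{eq:mask}. The total is at most $k\lceil n/q\rceil\le420\sqrt n+k\le500\sqrt n$.

For the second claim, a fixed $k$-subset $I$ violates \eqref{eq:mask} exactly when $\sum_{i\in I}(u_i+\delta)<5\delta k$. By Markov's inequality this has probability at most $e^k(7\delta)^k$. Each group has at most $(eq/k)^k\le(e/(210\delta))^k$ such subsets. A union bound over at most $n$ groups gives $n(7e^2/210)^k\le n4^{-k}\le1/n$.
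\end{proof}

The dependence of $s$ on $\beta$ survives the masking. Write $\bar s$ for the nearest point to $s$ in $[-1,1]$, and let $c_0=10^{-4}$.

\begin{lemma}[The target detects the signs]\label{lem:signal}
Let $\pi_b\propto e^{-V}\mathbf 1_{K_b}$. If $b$ is uniform and $(s,\uu)\sim\pi_b$, then
\begin{equation}\label{eq:signal}
\EE[\beta\bar s]\ge c_0 .
\end{equation}
\end{lemma}
\begin{proof}
See \textbf{Appendix~\ref{app:signal}}.
\end{proof}

We also need a mirror map that respects the mask.

\begin{lemma}[A local mirror map]\label{lem:barrier}
There are a universal constant $C_0\ge2$, a function $g$ independent of $b$, and a function $\chi$ vanishing on $[1,\infty)$, such that for every $b$,
\[
h_b(s,\uu)=g(s,\uu)+\sum_{i=1}^n\chi\big(u_i/\delta+b_is\big)
\]
is a smooth, $1$-strongly convex, $C_0n$-self-concordant barrier for $K_b$.
\end{lemma}
\begin{proof}
See \textbf{Appendix~\ref{app:barrier}}.
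\end{proof}

The hard instances are products of $r$ blocks. For $b=(b^1,\dots,b^r)\in\{\pm1\}^{r\times n}$, set
\begin{equation}\label{eq:product}
\Xcal_b=K_{b^1}\times\dots\times K_{b^r}\times[-1,1]^{d-r(n+1)} .
\end{equation}
The mirror map is the sum of the $h_{b^j}$ and of $-\log(1-x^2)$ for each remaining coordinate $x$. These instances satisfy \textbf{Assumption~\ref{ass:instance}} and have $m\le dn^{k+2}\le d^{C\log d}$ inequalities. Let $\beta_j$ be the normalized sum of the signs in block $j$.

\begin{lemma}[What $T$ queries reveal]\label{lem:subcube}
Let $\rho\le\delta$, and fix a deterministic algorithm making at most $T$ queries. Then $\{\pm1\}^{r\times n}$ is partitioned into subcubes on which its output is constant. If $b$ is uniform and $\mathcal S$ is the subcube containing $b$, then for every $j$,
\begin{equation}\label{eq:alpha}
\EE\big[\EE[\beta_j\mid\mathcal S]^2\big]\le\alpha:=500\,T/\sqrt n .
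\end{equation}
\end{lemma}
\begin{proof}
Suppose that the oracle for $b$ answers a query with the point $\x$, and that $b'$ agrees with $b$ on the indices visible at $\x$. We claim that the oracle for $b'$ gives the same answer.

For an invisible index and either value of its sign, the affine function $u_i+\delta b_is$ is at least $3\delta$ at $\x$. Its gradient has norm at most $\sqrt2$, so it exceeds $\delta$ throughout $B(\x,\delta)$. Hence this inequality is not reported, it holds on the whole ball, and its $\chi$ term vanishes there. The two instances therefore have the same feasible set and the same mirror map on $B(\x,\delta)$.

It follows that $\x$ is a local minimizer of the query for $b'$, and by convexity a global one. If $\tau>0$, the minimizer is unique. If $\tau=0$, the two convex sets of minimizers agree near $\x$, so $\x$ has least norm in both. This proves the claim.

Let $J(b)$ collect the indices visible at the answers of the run on $b$. By induction, every $b'$ that agrees with $b$ on $J(b)$ produces the same run, and in particular $J(b')=J(b)$. The subcubes $\{b':b'=b\text{ on }J(b)\}$ thus form a partition. Let $N_j$ be the number of signs that $\mathcal S$ fixes in block $j$. The other signs are independent and uniform given $\mathcal S$, so
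\[
1=\EE\beta_j^2=\EE\big[\EE[\beta_j\mid\mathcal S]^2\big]+\frac{n-\EE N_j}{n}.
\]
Finally, $N_j\le500T\sqrt n$ by \textbf{Lemma~\ref{lem:mask}}.
\end{proof}

\subsection{Consequences for Constrained Sampling}

\begin{theorem}[Constraints are not free]\label{thm:main}
Let $V=\frac12\|\x\|^2$, $1\le T\le c\sqrt d$ and $0<\rho\le c/T$. Consider any algorithm making at most $T$ queries to the mirror oracle of resolution $\rho$. In the worst case over instances satisfying \textbf{Assumption~\ref{ass:instance}} with $m\le d^{C\log d}$,
\[
D(\x^T\|\mu)\ge\frac{c\,d}{T^2},\qquad \Wcal_2(\x^T,\mu)\ge\frac{c\sqrt d}{T},\qquad \dTV(\x^T,\mu)\ge0.9 .
\]
If the algorithm also receives a point drawn from a $d^C$-warm law, then still $\dTV(\x^T,\mu)\ge\frac12$ in the worst case. The bounds on $\Wcal_2$ and $\dTV$ also hold for the uniform distribution, $V=0$.
\end{theorem}
\begin{proof}
See \textbf{Appendix~\ref{app:main}}.
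\end{proof}

\begin{example}[The cost of a good mirror map]
The existence proof of \cite[Theorem~3]{mld}, with a Gaussian dual distribution, produces a map that pushes a standard Gaussian $\boldsymbol\xi$ to $\mu$. Evaluating this map at $\boldsymbol\xi$ with root mean square error $\epsilon$ gives a sample with $\Wcal_2$ error at most $\epsilon$. By \textbf{Theorem~\ref{thm:main}}, a \emph{single} evaluation to constant accuracy costs $\Omega(\sqrt d)$ mirror queries. \hfill$\square$
\end{example}

\begin{remark}
\textbf{Theorem~\ref{thm:main}} is a black-box statement. It applies to every guarantee that uses only projections, or only the strong convexity and self-concordance of a given mirror map. It does not exclude faster methods for particular sets such as the simplex. It also does not bound the number of gradients of $V$ needed when $\Xcal$ is completely known.
\end{remark}

\section{Proximal Sampling of Smooth Potentials}\label{sec:smooth}
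We now drop the constraint and let $V$ be unknown. Implicit discretizations replace gradient steps by
\[
\operatorname{prox}_{\eta V}(\y)=\arg\min_{\x}\Big\{V(\x)+\tfrac1{2\eta}\|\x-\y\|^2\Big\}.
\]
For optimization, and for sampling Gaussians, exact proximal steps remove the polynomial dependence on the condition number. For general sampling they do not.

\begin{theorem}[Proximal steps do not remove the condition number]\label{thm:smooth}
Let $C\le\kappa\le d$. Consider any algorithm making at most $T=c\sqrt\kappa$ evaluations of $V$, $\nabla V$ and $\operatorname{prox}_{\eta V}$, at arbitrary points and step-sizes. There is a $1$-strongly convex $V:\RR^d\to\RR$ with $\kappa$-Lipschitz gradient such that $\dTV(\x^T,\mu)\ge0.9$ for $\mu\propto e^{-V}$.
\end{theorem}
\begin{proof}
See \textbf{Appendix~\ref{app:smooth}}.
\end{proof}

For comparison, explicit gradients already achieve $\tilde O(\sqrt\kappa\,d^{1/4})$ queries from a warm start \cite{bps}.

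\section{A Matching Upper Bound}\label{sec:upper}
A particle with Gaussian velocity approaches each fixed hyperplane at speed $\tilde O(1)$. The inequalities returned by one query therefore remain sufficient for a time $\tilde\Omega(\rho)$, while kinetic dynamics mix in time $\tilde O(1)$.

\begin{theorem}\label{thm:upper}
Let $V$ be known, smooth and $1$-strongly convex, with bounded derivatives of every order at least two. Let $\rho,\epsilon\in(0,\frac12]$. For instances satisfying \textbf{Assumption~\ref{ass:instance}} with at most $m$ inequalities, there is an algorithm that takes a point from an $M$-warm law and achieves $\dTV(\x^T,\mu)\le\epsilon$ with
\[
T=O\Big(\frac1\rho\log^{3/2}\frac{mM}{\rho\epsilon}\Big)
\]
queries to the mirror oracle of resolution $\rho$.
\end{theorem}
\begin{proof}
See \textbf{Appendix~\ref{app:upper}}.
\end{proof}

Take $m=d^{C\log d}$, $M=d^C$ and $\epsilon=\frac14$. \textbf{Theorems~\ref{thm:main}} and \textbf{\ref{thm:upper}} show that the query complexity is $\rho^{-1}$ up to powers of $\log d$, for every resolution $d^{-1/2}\le\rho\le c$. At $\rho=d^{-1/2}$ it is $\tilde\Theta(\sqrt d)$.

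\begin{remark}
\textbf{Theorem~\ref{thm:upper}} counts queries only, and it uses both the warm start and the list of nearby inequalities. For bare projections onto general convex bodies our lower bound holds, but we do not prove that its exponent is optimal.
\end{remark}

\appendix

\section{Proof of Lemma~\ref{lem:signal}}\label{app:signal}
We first ignore the mask and consider $\nu_b\propto e^{-V}\mathbf 1_{P_b}$. Put
\begin{equation}\label{eq:a}
A=\int_0^3e^{-\lambda u^2/2}\,\drm u\in[1.2,3],\qquad a(s)=\frac1A\int_0^{\delta s}e^{-\lambda u^2/2}\,\drm u .
\end{equation}
The function $a$ is odd, and $\delta s/4\le a(s)\le\delta s$ on $[0,1]$. Integrating out $u_i$ gives the factor $A(1+b_ia(s))$. Since $1+b_ia=(1-a^2)^{1/2}e^{b_i\operatorname{artanh}a}$, the density of $s$ on $[-1,1]$ is proportional to
\begin{equation}\label{eq:marginal}
w(s)e^{\beta\theta(s)},\qquad w(s)=e^{-\lambda s^2/2}\big(1-a(s)^2\big)^{n/2},\qquad \theta(s)=\sqrt n\operatorname{artanh}a(s).
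\end{equation}
Here $w$ is even with $\frac14\le w\le1$, and $\theta$ is odd with $s/4\le\theta(s)\le2s$ on $[0,1]$. Therefore
\begin{equation}\label{eq:mean}
\beta\,\EE_{\nu_b}s=\frac{\int_0^1s\,w(s)\,\beta\sinh(\beta\theta(s))\,\drm s}{\int_0^1w(s)\cosh(\beta\theta(s))\,\drm s}\ \ge\ \frac{\beta^2\,\mathbf 1_{\{|\beta|\le2\}}}{48\cosh4}.
\end{equation}
Because $\EE\beta^2=1$ and $\EE\beta^4\le3$, we have $\EE[\beta^2\mathbf 1_{\{|\beta|\le2\}}]\ge1-\frac14\EE\beta^4\ge\frac14$. The average of \eqref{eq:mean} over $b$ is thus at least $(192\cosh4)^{-1}>1.9\,c_0$.

Given $s$, the $u_i$ are independent under $\nu_b$. Their densities are supported in $[-\delta,3]$ and bounded by $1/(A-\delta)\le1$, so $\EE[e^{-(u_i+\delta)/(5\delta)}\mid s]\le5\delta$. \textbf{Lemma~\ref{lem:mask}} gives $\dTV(\pi_b,\nu_b)=\nu_b(\uu\notin\Mcal)\le1/n$. Passing from $\nu_b$ to $\pi_b$ changes $\EE[\beta\bar s]$ by at most $2\EE|\beta|/n\le2/n$, which proves \eqref{eq:signal} for $n\ge n_0$.

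\section{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}
The body $\Omega=\{|s|\le1,\ -\delta\le u_i\le3,\ \uu\in\Mcal\}$ does not depend on $b$. With $z_i=u_i/\delta+b_is$, we have $K_b=\Omega\cap\{z_i\ge0\text{ for all }i\}$. Take a smooth $O(n)$-self-concordant barrier $g_0$ for $\Omega$ and set
\[
g_1=g_0-n\log(1-s^2)-\sum_i\log(u_i+\delta).
\]
This is again an $O(n)$-self-concordant barrier for $\Omega$. For a direction $\vv=(v_0,v_1,\dots,v_n)$,
\begin{equation}\label{eq:g1}
\nabla^2g_1[\vv,\vv]\ \ge\ 2nv_0^2+\sum_i\frac{v_i^2}{(u_i+\delta)^2}\ \ge\ \frac{\|\vv\|^2}{16}.
\end{equation}

Fix a smooth $\zeta:(0,\infty)\to[0,1]$ that equals $1$ on $(0,\frac12]$ and $0$ on $[1,\infty)$. Define
\[
\chi_1(z)=\int_z^\infty(t-z)\,\frac{\zeta(t)}{t^2}\,\drm t\quad\text{for }z>0,
\]
and $\chi_1(z)=+\infty$ for $z\le0$. Then $\chi_1$ is nonnegative, vanishes on $[1,\infty)$, tends to $+\infty$ at $0$, and satisfies $\chi_1''(z)=\zeta(z)/z^2$ and $|\chi_1'(z)|\le1/z$. Let $\omega(z)=\chi_1''(z)+\mathbf 1_{\{z<1\}}$. Treating $z\le\frac12$ and $\frac12<z<1$ separately gives
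\begin{equation}\label{eq:chi}
|\chi_1'|\le C\omega^{1/2},\qquad|\chi_1'''|\le C\omega^{3/2}.
\end{equation}

The function $H=g_1+\sum_i\chi_1(z_i)$ is smooth and convex inside $K_b$ and blows up at its boundary. Write $\dot z_i=v_i/\delta+b_iv_0$. If $z_i<1$, then $u_i+\delta<3\delta$, and so $\dot z_i^2\le18v_i^2/(u_i+\delta)^2+2v_0^2$. By \eqref{eq:g1},
\[
S:=\sum_i\omega(z_i)\dot z_i^2\ \le\ \sum_i\chi_1''(z_i)\dot z_i^2+18\,\nabla^2g_1[\vv,\vv]\ \le\ 18\,\nabla^2H[\vv,\vv].
\]
By \eqref{eq:chi}, $\sum_i|\chi_1'''(z_i)\dot z_i^3|\le CS^{3/2}$ and $\sum_i|\chi_1'(z_i)\dot z_i|\le C\sqrt{nS}$. Adding the corresponding bounds for $g_1$ yields
\[
|\nabla^3H[\vv,\vv,\vv]|\le C\big(\nabla^2H[\vv,\vv]\big)^{3/2},\qquad\langle\nabla H,\vv\rangle^2\le Cn\,\nabla^2H[\vv,\vv].
\]
Multiplying $H$ by a sufficiently large universal constant makes it self-concordant and $1$-strongly convex, with barrier parameter $O(n)$.

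\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We first turn \textbf{Lemma~\ref{lem:subcube}} into a test against the target, and then choose $n$ and $r$.

\subsection{A Test Statistic}
\begin{lemma}\label{lem:test}
Let $(\pi_b)$ be any laws on a block that satisfy \eqref{eq:signal}. Let $\mu_b$ be the product of $\pi_{b^1},\dots,\pi_{b^r}$ and a fixed law on the remaining coordinates. Suppose that
\[
\rho\le\delta,\qquad\alpha=500\,T/\sqrt n\le c_0^2/80,\qquad r\ge r_0:=160/c_0^2 .
\]
If $\hat\mu_b$ is the output law of a $T$-query algorithm on the instance \eqref{eq:product}, then
\[
\EE_b\,\dTV(\hat\mu_b,\mu_b)\ge0.9,\qquad\max_b\Wcal_2(\hat\mu_b,\mu_b)\ge c_0\sqrt r/2 .
\]
\end{lemma}
\begin{proof}
Let $b$ be uniform and $F_b(\x)=\sum_{j=1}^r\beta_j\bar s_j$, where $s_j$ is the first coordinate of block $j$.

If $\x\sim\mu_b$, then $F_b(\x)$ is a sum of $r$ independent terms, each with mean at least $c_0$ and second moment at most $1$. Hence
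\begin{equation}\label{eq:true}
\EE F_b(\x)\ge c_0r,\qquad\PP\big(F_b(\x)\le c_0r/2\big)\le\frac4{c_0^2r}.
\end{equation}

For the algorithm, condition on its random seed and apply \textbf{Lemma~\ref{lem:subcube}}. Given $\mathcal S$, the output is fixed, and the $\beta_j$ are independent with variances at most $1$. So $F_b(\x^T)$ has conditional variance at most $r$. Its conditional mean is at most $\sum_j|\EE[\beta_j\mid\mathcal S]|$ in absolute value, and by \eqref{eq:alpha} this sum has second moment at most $r^2\alpha$. Averaging over the seed gives
\begin{equation}\label{eq:alg}
\EE F_b(\x^T)\le r\sqrt\alpha,\qquad\PP\big(F_b(\x^T)>c_0r/2\big)\le\frac4{c_0^2}\Big(\alpha+\frac1r\Big).
\end{equation}

Comparing the probabilities of $\{F_b>c_0r/2\}$ in \eqref{eq:true} and \eqref{eq:alg}, we obtain
\[
\EE_b\,\dTV(\hat\mu_b,\mu_b)\ge1-\frac8{c_0^2r}-\frac{4\alpha}{c_0^2}\ge0.9 .
\]
The function $F_b$ has Lipschitz constant at most $(\sum_j\beta_j^2)^{1/2}$, whose mean is at most $\sqrt r$. Comparing expectations therefore gives $r(c_0-\sqrt\alpha)\le\sqrt r\,\max_b\Wcal_2(\hat\mu_b,\mu_b)$.
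\end{proof}

\subsection{The Three Rates}
Take $n=\lceil(C_1T)^2\rceil$, with $C_1$ so large that $n\ge n_0$ and $\alpha\le c_0^2/80$. Take $r=\lfloor d/(n+1)\rfloor$. If $c$ is small enough, the hypotheses $T\le c\sqrt d$ and $\rho\le c/T$ imply
\[
\rho\le\delta,\qquad r\ge r_0,\qquad r\ge\frac{d}{6C_1^2T^2}.
\]
The target \eqref{eq:target} on $\Xcal_b$ is a product over blocks, so \textbf{Lemmas~\ref{lem:signal}} and \textbf{\ref{lem:test}} give the bounds on $\dTV$ and $\Wcal_2$ for both values of $\lambda$. For $\lambda=1$ the target is $1$-strongly log-concave. Talagrand's inequality $\Wcal_2^2(\cdot,\mu)\le2D(\cdot\|\mu)$, valid for all such measures \cite{bobkov}, gives the bound on relative entropy.

\subsection{Warm Starts}
Keep the same $n$ and take $r=r_0$. Let $\mu_\circ\propto e^{-V}\mathbf 1_{\Xcal_\circ}$, where $\Xcal_\circ=\bigcap_b\Xcal_b$. This law does not depend on $b$, so a draw from it can be included in the algorithm's seed. It is $1/\mu_b(\Xcal_\circ)$-warm for $\mu_b$.

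In one block, let $P_\circ=\bigcap_bP_b=\{|s|\le1,\ \delta|s|\le u_i\le3\}$. For $|s|\le\delta$ we have $|a(s)|\le1/n$, so \eqref{eq:marginal} gives
\[
\nu_b(P_\circ)=\frac{\int_{-1}^1e^{-\lambda s^2/2}(1-|a(s)|)^n\,\drm s}{\int_{-1}^1w(s)e^{\beta\theta(s)}\,\drm s}\ \ge\ \frac\delta8\,e^{-2|\beta|}.
\]
\textbf{Lemma~\ref{lem:mask}} applies under $\nu_b(\cdot\mid P_\circ)$ exactly as in Appendix~\ref{app:signal}. Hence $\pi_b(\bigcap_{b'}K_{b'})\ge\delta e^{-2|\beta|}/16$, which is at least $1/n$ when $|\beta|\le\frac18\log n$ and $n\ge n_0$.

By Chebyshev's inequality, all $r_0$ blocks satisfy this condition with probability at least $\frac12$ once $n_0$ is large. In that case $\mu_\circ$ is $d^{r_0}$-warm. By \textbf{Lemma~\ref{lem:test}}, $\dTV(\hat\mu_b,\mu_b)\ge\frac12$ with probability at least $0.8$. Some $b$ therefore has both properties.

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
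We replace the constraint by a quadratic penalty. Let $L\ge1$ be a universal constant chosen below, and let $\|\cdot\|_L^2$ be the squared Euclidean norm with each term $s_j^2$ multiplied by $L$. Define
\[
V_b(\x)=\frac12\|\x\|^2+\frac n2\min_{\x'\in\Xcal_b}\|\x-\x'\|_L^2 .
\]
This potential is $1$-strongly convex with $(1+nL)$-Lipschitz gradient, and it is a sum over blocks.

The value and gradient of $V_b$ at $\y$ are determined by the query $\psi=\|\y-\cdot\|_L^2$. To compute $\operatorname{prox}_{\eta V_b}(\y)$, minimize first over $\x$. This leaves a known convex quadratic in $\x'$ to be minimized over $\Xcal_b$, and the optimal $\x'$ determines $\x$. Each evaluation is therefore simulated by one mirror query with $\tau=0$.

Take $r=r_0$ and $n=\lfloor\min\{(\kappa-1)/L,\ d/r_0-1\}\rfloor$, which has order $\kappa$. By \textbf{Lemma~\ref{lem:test}}, it suffices to prove \eqref{eq:signal} for the law $\pi_b\propto e^{-V_b}$ of one block.

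\subsection{A Comparison Measure}
For $\x=(s,\uu)$, let $\bar u_i$ be the nearest point to $u_i$ in $[-\delta b_i\bar s,3]$, and let $\bar\x=(\bar s,\bar\uu)\in P_b$. Define
\[
\tilde\nu_b\ \propto\ \exp\Big(-\frac12\|\x\|^2-\frac n2\|\x-\bar\x\|_L^2\Big).
\]
Given $s$, the $u_i$ are independent under $\tilde\nu_b$. In the integral over $u_i$, the region $u_i>3$ contributes a constant of size $O(\delta)$. The region $u_i<-\delta b_i\bar s$ contributes
\[
\delta\int_0^\infty e^{-\delta^2(b_i\bar s+t)^2/2-t^2/2}\,\drm t=\delta\sqrt{\pi/2}+O(\delta^3).
\]
The whole integral is thus $A'(1+b_ia(\bar s))+O(\delta^3)$, where $A'=A+O(\delta)\in[1.2,3]$ and $a$ is defined by \eqref{eq:a} with $\lambda=1$ and $A'$ in place of $A$.

Since $n\delta^3=\delta$, the density of $s$ is proportional to $w(s)e^{\beta\theta(\bar s)}$ up to a uniform factor $1+O(\delta)$. On $[-1,1]$ the functions $w$ and $\theta$ obey the bounds stated after \eqref{eq:marginal}. Outside this interval $w$ is even and at most $e^{-n(|s|-1)^2/2}$, so $\int_0^\infty w\le1+O(\delta)$. Repeating \eqref{eq:mean} with integrals over $[0,\infty)$ gives
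\begin{equation}\label{eq:tilde}
\EE_b\big[\beta\,\EE_{\tilde\nu_b}\bar s\big]\ge1.9\,c_0-O(\delta).
\end{equation}

Given $s$, the law of $\bar u_i$ consists of a density bounded by $1$ and two atoms of total mass at most $2\delta$. \textbf{Lemma~\ref{lem:mask}} therefore gives $\tilde\nu_b(\bar\uu\notin\Mcal)\le1/n$.

\subsection{Comparing the Two Measures}
We have $\pi_b\propto R\,\tilde\nu_b$, where
\[
R(\x)=\exp\Big(\frac n2\Big(\|\x-\bar\x\|_L^2-\min_{\x'\in K_b}\|\x-\x'\|_L^2\Big)\Big).
\]
If $\bar\uu\in\Mcal$, then $\bar\x\in K_b$ and $R\ge1$.

For an upper bound, let $v_i=(\bar u_i-u_i)_+$ and $Y=\sum_iv_i$. Take any $\x'=(s',\uu')\in P_b$ and put $t=|s'-\bar s|$. Then
\[
(s-s')^2\ge(s-\bar s)^2+t^2,\qquad(u_i-u_i')^2\ge(u_i-\bar u_i)^2-2\delta t\,v_i .
\]
The second inequality is clear if $v_i=0$. If $v_i>0$, it follows from $u_i'-u_i\ge v_i-\delta t$ and $z^2\ge2v_iz-v_i^2$. Summing and minimizing $Lt^2-2\delta tY$ over $t$ gives $\|\x-\x'\|_L^2\ge\|\x-\bar\x\|_L^2-\delta^2Y^2/L$. Hence $R\le e^{Y^2/(2L)}$.

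Given $s$, the variables $v_i/\delta$ are independent and nonnegative, with density at most $\delta e^{-z^2/2}$ on $(0,\infty)$. They are uniformly sub-Gaussian and have mean at most $\delta$. Since $n\delta^2=1$, the sum $Y$ has conditional mean at most $1$ and a universal sub-Gaussian constant. It follows that $\EE_{\tilde\nu_b}e^{Y^2/(2L)}\le1+C/L$ for $L\ge C$, and
\[
\dTV(\pi_b,\tilde\nu_b)\le\EE_{\tilde\nu_b}|R-1|\le\frac1n+\frac CL .
\]
Together with \eqref{eq:tilde}, this proves \eqref{eq:signal} when $L$ and $n$ are large enough.

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
We use the following special case of \cite[Theorem~2.3]{lu}. Let $U$ be smooth and $1$-strongly convex, with bounded derivatives of every order at least two. Let $\pi\propto e^{-U}$, and let $\gamma$ be the standard Gaussian measure. Then the law $p_t$ of
\begin{equation}\label{eq:uld}
\drm\mathbf X_t=\mathbf P_t\,\drm t,\qquad\drm\mathbf P_t=-\nabla U(\mathbf X_t)\,\drm t-\mathbf P_t\,\drm t+\sqrt2\,\drm\mathbf B_t
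\end{equation}
satisfies $D(p_t\|\pi\otimes\gamma)\le\frac{13}{11}e^{-t/26}D(p_0\|\pi\otimes\gamma)$.

\subsection{A Penalized Target}
Write the inequalities as $\ell_j\ge0$ with $\|\nabla\ell_j\|=1$, and let $\Xcal_\eta=\{\ell_j\ge\eta\text{ for all }j\}$. If $\mathbf z$ is the center of a unit ball in $\Xcal$, then $\Xcal_\eta\supset(1-\eta)\Xcal+\eta\mathbf z$. Hence $\mu(\Xcal_\eta)\ge(1-\eta)^de^{-4\eta G\sqrt d}$, where $G$ is the Lipschitz constant of $V$ on $Q$. Choose $\eta\le\rho/2$ so that this bound is at least $1-\epsilon/(8M)$.

Let $\phi$ be smooth, convex and nonincreasing, zero on $[\eta,\infty)$, and affine on $(-\infty,0]$. Set $U=V+\sum_j\phi(\ell_j)$. Then
\[
p:=\pi(\Xcal^c)\le e^{-\phi(0)}\int e^{-V}\Big/\int_{\Xcal_\eta}e^{-V}.
\]
The set $\Xcal_\eta\subset Q$ contains a ball of radius $\frac12$. By scaling $\phi$, we can therefore make $p$ as small as we like without knowing $\Xcal$. In particular, assume $p\le\epsilon/8$.

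The measures $\pi$ and $\mu$ have the same conditional law on $\Xcal_\eta$, and $\pi(\Xcal\setminus\Xcal_\eta)\le\mu(\Xcal\setminus\Xcal_\eta)/\mu(\Xcal_\eta)\le\epsilon/4$. Thus $\dTV(\pi,\mu)\le3\epsilon/8$. In the analysis we may condition the starting law on $\Xcal_\eta$, at a cost of $\epsilon/8$ in total variation. The conditioned law is at most $4M\pi$.

Start \eqref{eq:uld} from this law and an independent $\mathbf P_0\sim\gamma$, and put $\Lambda=\log(mM/(\rho\epsilon))$. By Lu's estimate and Pinsker's inequality, $\dTV(\mathbf X_{t_*},\pi)\le\epsilon/4$ at time $t_*=C\Lambda$.

\subsection{Simulation from the Oracle}
Divide $[0,t_*]$ into $T$ intervals of length $\Delta=t_*/T$. At the start of each interval, the algorithm queries the projection of its current position, and stops if that position lies outside $\Xcal$. Otherwise it receives every $\ell_j$ whose value there is at most $\rho$. It then runs \eqref{eq:uld} for time $\Delta$, keeping only those terms in $U$. Its output is the final position.

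Drive the algorithm and the exact process with the same Brownian motion. Suppose that the exact process lies in $\Xcal$ at the start of every interval $I$, and that
\begin{equation}\label{eq:speed}
\int_I|\langle\nabla\ell_j,\mathbf P_t\rangle|\,\drm t\le\rho/2\qquad\text{for all $I$ and $j$.}
\end{equation}
Then each omitted $\ell_j$ stays above $\rho/2\ge\eta$ and exerts no force. By pathwise uniqueness the two processes coincide.

At stationarity $\langle\nabla\ell_j,\mathbf P_t\rangle$ is standard normal, so Jensen's inequality gives
\[
\EE\exp\Big(\frac1{4\Delta^2}\Big(\int_I|\langle\nabla\ell_j,\mathbf P_t\rangle|\,\drm t\Big)^2\Big)\le\sqrt2 .
\]
The law of the exact path is at most $4M$ times the stationary one. By Markov's inequality and a union bound over the conditions above, the two processes differ with probability at most
\[
4MT\Big(p+\sqrt2\,m\,e^{-\rho^2/(16\Delta^2)}\Big).
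\]
Choose $T=\lceil C'\Lambda^{3/2}/\rho\rceil$ with $C'$ a large universal constant, and then scale $\phi$ so that $p\le\epsilon/(32MT)$. The probability is then at most $\epsilon/4$. The four errors add up to $3\epsilon/8+\epsilon/8+\epsilon/4+\epsilon/4=\epsilon$.

\end{document}
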